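# Limits on the convergence rate of the Voting Gibbs classifier, with application to feature selection in logistic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Ng and Jordan (2001) showed that a Voting Gibbs classifier with $N$ votes and about $m$ examples comes within $O(1/\sqrt N+\sqrt{r\log f/m})$ of a Bayesian classifier that is told which $r$ of the $f$ features are relevant. We ask how far this can be improved in their running example, logistic regression with Gaussian weights and intercept. With the training set size randomized as in their theorem, the bound improves to $O(1/N+(r\log(fm)/m)^{2/3})$ for every input distribution. We construct an example, with bounded inputs and one relevant feature, showing that the exponent $2/3$ is *tight* when $m^{3/5}\le\log f\le cm$, even for exact inference under their prior. We then give a different, computationally inefficient learner whose expected excess error is $O(r\log(fm)\log m/m)$ for every input distribution. This is optimal up to logarithmic factors, and it needs no margin condition beyond the randomness of the intercept.

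## 1 Introduction

A Bayesian classifier estimates the probability of each label and then compares that estimate with one half. Its misclassification rate therefore depends on where the estimation errors fall. An error far from the decision boundary is harmless, while the same error near the boundary changes the prediction.

Ng and Jordan (2001) studied the Voting Gibbs classifier, which takes a vote among $N$ draws from the posterior. They gave a prior under which it needs a number of examples only logarithmic in the number of irrelevant features. Their bound decays as the square root of $r\log f/m$. For sparse logistic regression with worst-case parameters, this square root is unavoidable (Abramovich and Grinshtein, 2019). If at most $O(t)$ of the inputs have label probability within $t$ of one half, the exponent improves to $2/3$, which is again the worst-case optimum for selection from a finite class (Mammen and Tsybakov, 1999; Lecué, 2007; Abramovich and Grinshtein, 2019).

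The guarantee of Ng and Jordan is not a worst-case guarantee, however. It holds for every input distribution and every relevant set, but it averages over the Gaussian weights and intercept. The lower bounds above do not apply to this criterion, and the general mutual-information bound on Bayesian excess error still has the square root (Xu and Raginsky, 2022).

In this paper, we show that under this criterion the best uniform exponent is $2/3$ for Voting Gibbs and $1$ for an optimal learner, up to logarithmic factors. The gap arises because irrelevant features can make the errors of the posterior *follow the decision boundary*, wherever the random parameters place it. It is widest when there are exponentially many features. For instance, take one relevant feature, $\log f=m^{3/5}$ and $N=\infty$. The bound of Ng and Jordan is then $m^{-1/5}$, the true worst-case rate of their classifier is $m^{-4/15}$, and the optimal rate is $m^{-2/5}$ up to a logarithm.

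Section 2 fixes notation. Section 3 gives the upper and lower bounds for Voting Gibbs, Section 4 gives those for arbitrary learners, and Section 5 concludes. The two long proofs are in the appendices.

## 2 Problem definition and notation

### 2.1 Bayesian logistic regression

Let $\phi(z)=1/(1+e^{-z})$. Training and test inputs are drawn iid from a distribution $D$ on $\mathbb R^f$. Under the parameter $\theta=(w,\beta)$, the label of $x$ is 1 with probability $\eta_\theta(x)=\phi(w^Tx+\beta)$, and is 0 otherwise.

For a set $R$ of features, the prior $\hat p(\cdot|R)$ draws $\beta\sim\mathrm{Normal}(0,\sigma_2^2)$ and $w_i\sim\mathrm{Normal}(0,\sigma_1^2)$ for $i\in R$, all independently. The other weights are zero. The true parameter is drawn from $p=\hat p(\cdot|R^*)$, where $R^*$ is a fixed set of $r\ge1$ features. We write $\eta$ for the true label probability and $S$ for a training set of size $m$. The Bayesian optimal classifier $h_B$ uses the prior $p$.

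### 2.2 The Voting Gibbs classifier

The prior $\hat p$ of Ng and Jordan selects $R$ with probability $1/\big((f+1)\binom f{|R|}\big)$ and then draws $\theta$ from $\hat p(\cdot|R)$. Since $\hat p\ge \hat p(R^*)\,p$,

$$\mathrm{KL}(p\|\hat p)\le(r+1)\log(f+1).\tag{1}$$

The classifier $h_{VG(N)}$ draws $\theta^1,\dots,\theta^N$ iid from $\hat p(\cdot|S)$. Its *label-sampling* version draws a label from each $\eta_{\theta^i}(x)$ and predicts 1 if their average is at least $1/2$. Its *averaging* version thresholds the average of the $\eta_{\theta^i}(x)$ instead. Our results cover both versions unless we say otherwise. We allow $N=\infty$, meaning that the posterior mean is thresholded.

### 2.3 Error metrics

Let $h^*(x)=1\{\eta(x)\ge1/2\}$. The *excess error* of a learned classifier $h$ is its misclassification probability minus that of $h^*$:

$$\mathcal E(h)=\mathrm E\big[\,|2\eta(x)-1|\;1\{h(x)\ne h^*(x)\}\big].$$

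The expectation is over the true parameter, the training set, the test input and any randomization in $h$. The expected additional absolute error of Ng and Jordan is $\mathcal E(h)-\mathcal E(h_B)$, which is at most $\mathcal E(h)$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend at most on $\sigma_1,\sigma_2>0$.

## 3 The rate of Voting Gibbs

We begin with the upper bound. The Gaussian intercept supplies, on average, a condition of the kind that Ng and Jordan assumed for their $O(1/N)$ rate. The proof combines this observation with their KL argument and a standard comparison for plug-in classifiers (Audibert and Tsybakov, 2007).

**Theorem 1** *Let $m_0\ge8$, and let $m$ be uniform on $\{\lceil m_0/2\rceil,\dots,m_0\}$. For every $D$, $R^*$ and $N\le\infty$,*

$$\mathcal E(h_{VG(N)})\le C\left(\frac1N+\Big(\frac{r\log(fm_0)}{m_0}\Big)^{2/3}\right).$$

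**Proof.** Put $V=r\log(fm_0)/m_0$. Let $\alpha$ and $\hat\alpha$ be the posterior means of $\eta_\theta(x)$ under $p$ and $\hat p$.

By the chain rule, the expected KL divergences between Bernoulli$(\alpha)$ and Bernoulli$(\hat\alpha)$, summed over all training set sizes, total at most $\mathrm{KL}(p\|\hat p)$. Equation (1) and Pinsker's inequality thus give $\mathrm E(\alpha-\hat\alpha)^2\le CV$. Lemma 10 in Appendix B gives an estimator of $\eta(x)$ with mean squared error at most $CV$, and the true posterior mean $\alpha$ is at least as accurate. Hence $\mathrm E(\hat\alpha-\eta)^2\le CV$.

Let $\Delta=|\eta(x)-1/2|$. Since $\beta$ has a bounded density and is independent of $w^Tx$, we have $\Pr[\Delta\le t]\le Ct$ for all $t>0$. The classifier disagrees with $h^*$ only if $|\hat\alpha-\eta|\ge\Delta/2$, or if the average vote is at least $\Delta/2$ from $\hat\alpha$.

For any $t>0$, the first event contributes at most

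$$2t\Pr[\Delta\le t]+8\,\mathrm E(\hat\alpha-\eta)^2/t,$$

which is $O(V^{2/3})$ at $t=V^{1/3}$. By Hoeffding's inequality, the second contributes at most

$$4\,\mathrm E[\Delta e^{-N\Delta^2/2}]\le \frac CN\sum_{j\ge0}(j+1)^2e^{-j^2/2},$$

where we split according to $j\le\sqrt N\Delta<j+1$. □

One might expect this bound to be loose. It allows all of the estimation error to lie near the boundary, although $D$ is fixed before the boundary is drawn. The next theorem shows that this can happen.

**Theorem 2** *There are constants $c,m_1>0$, depending only on $\sigma_1,\sigma_2$, with the following property. Suppose $m_0\ge m_1$ and $(\log m_0)^2\le\log f\le cm_0$. Then there is a distribution $D$ on $[-7,7]^f$ such that, with $R^*=\{1\}$, for every $m\in[m_0/2,m_0]$ and every $N\le\infty$,*

$$\mathcal E(h_{VG(N)})-\mathcal E(h_B)\ge c\min\left\{\Big(\frac{\log f}{m_0}\Big)^{2/3},\ \frac{\log f}{m_0}\Big(\frac{\log f}{\log m_0}\Big)^{1/4}\right\}.$$

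*For the label-sampling version, $c/N$ may be added to the right side.*

When $\log f\ge m_0^{3/5}$, the first term attains the minimum. In that range both terms of Theorem 1 are tight for the label-sampling version.

**Proof (Sketch).** The full proof is in Appendix A. The relevant feature is a uniform variable $t$, so the boundary is at $t^*=-\beta/w_1$. For each location $\tau$ on a fine grid, we create a *decoy* feature that equals $t$ except for random-sign noise in three places:

1. There is noise of height $a$ on a strip of half-width $b\ge a$ around $\tau$.
2. There is fainter noise on two intervals placed symmetrically about $\tau$, far to its left and right.

Each decoy has about $\sqrt f$ copies. When $ma^2b$ is a small multiple of $\log f$, this prior advantage outweighs the loss in likelihood, and the posterior prefers a decoy to the relevant feature.

The two distant intervals decide which decoy wins. Noise at logit $z$ costs likelihood in proportion to $\phi'(z)$, which is even and is convex in its tails. The total cost is therefore smallest when $\tau=t^*$. The winning decoy thus has its noisy strip on the boundary, and this causes excess error of order $a^2$. When the data can resolve locations finely enough to allow $b=a$, we get $a^2\asymp(\log f/m)^{2/3}$. □

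**Remark (the model is correct).** Bayesian classifiers can be badly suboptimal when their noise model is wrong (Grünwald and Langford, 2007; Zhu et al., 2026). Here the likelihood is correct, and the weights and intercept are drawn from the assumed Gaussians. It is also well known that duplicated features distort a prior over subsets (George, 2010). The new element is the mechanism that moves the resulting error onto a random boundary.

## 4 The rate of an optimal learner

We now show that the exponent $2/3$ can be beaten. The only randomness we need in the parameter is that of the intercept.

**Theorem 3** *There is a randomized learner, which is not given $D$, $r$, $\sigma_1$ or $\sigma_2$, with the following property. Let $m\ge4$, let $D$ be arbitrary, let $w$ be any fixed vector with at most $r$ nonzero entries, and let $\beta\sim\mathrm{Normal}(0,\sigma_2^2)$. Then its output $h$ satisfies*

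$$\mathcal E(h)\le C\Big(1+\frac1{\sigma_2}\Big)\frac{r\log(fm)\log m}{m},$$

*where $C$ is an absolute constant.*

**Corollary 4** *For every $D$ and $m\ge4$, $\mathcal E(h_B)\le Cr\log(rm)\log m/m$.*

The corollary holds because $h_B$ does at least as well as the learner of Theorem 3 run on the relevant features alone.

**Proof of Theorem 3 (Sketch).** The full proof is in Appendix B. Suppose that the decision *threshold* were random and independent of the data. Then the average excess error would be bounded by the squared estimation error (Schervish, 1989). A random intercept is different, because it changes the data, and Theorem 2 shows that an estimator can react to the change.

The learner therefore draws a private shift $u$. It makes artificial responses whose means are close to $\phi(w^Tx+\beta+u)$, runs a regression on them, and thresholds the result at $\phi(u)$. If the means were exact, the regression would depend on $\beta$ and $u$ only through their sum, and so could not locate the threshold.

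The artificial responses can be coupled to exact ones so that only $O(r\log(fm))$ of them differ on average. It remains to keep these few from moving the errors onto the boundary. Lemma 9 does this. It gives a regression method for which changing $k$ responses adds only $O(k\log m/m)$ in mean absolute error, beyond an envelope determined by the unchanged responses. □

A standard application of Fano's inequality shows that little more is possible.

**Theorem 5** *Suppose $f\ge256r$ and $V=r\log(f/r)/m\le1$. There is a distribution $D$ on $[-1,1]^f$ such that every learner has, for some $R^*$ of size $r$,*

$$\mathcal E(h)\ge c\min\{\sqrt V,\ V/\sigma_2\},$$

*where $c$ depends only on $\sigma_1$.*

**Proof.** Form $r$ blocks of $d=\lfloor f/r\rfloor$ features, and put $\lambda^2=r\log d/(4m)$. An input chooses a block uniformly, sets its features to independent uniform values $\pm\lambda$, and sets all other features to zero. Let $R^*$ contain one uniformly chosen feature $J_k$ from each block $k$, independently. Reveal $\beta$ and the weight $w_k$ of each $J_k$ to the learner.

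Fix $k$, and condition on revealed values with $1\le|w_k|\le2$ and $|\beta|\le\lambda/2$. This event has probability at least $c\min\{1,\lambda/\sigma_2\}$. Bernoulli distributions with logits $z$ and $z'$ have KL divergence at most $(z-z')^2/8$. Hence

$$I(J_k;S)\le (m/r)\lambda^2/2=(\log d)/8.$$

By Fano's inequality, the posterior $\pi$ of $J_k$ satisfies $\mathrm E\max_j\pi_j\le1/8+\log2/\log d\le1/4$.

On a test input from block $k$, $h^*$ is determined by the sign of $w_kx_{J_k}$. The correlation of any prediction with this sign is at most

$$\mathrm E\Big|\sum_j\pi_jx_j/\lambda\Big|\le\big(\mathrm E\max_j\pi_j\big)^{1/2}\le1/2.$$

So the learner disagrees with $h^*$ with probability at least $1/4$, and each disagreement costs at least $\tanh(\lambda/4)$. This proves the bound on average over $R^*$, and hence for some $R^*$. □

**Remark (the role of the intercept).** For fixed $\sigma_1,\sigma_2$, Theorems 3 and 5 agree within a factor $O(\log^2m)$ wherever both apply. As $\sigma_2\to0$, Theorem 5 restores the square root, even though the weights are still Gaussian. The random intercept is therefore necessary for the improved exponents.

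## 5 Summary

For logistic regression with Gaussian priors, the feature selection bound of Ng and Jordan improves to $1/N$ in the number of votes and to the power $2/3$ in $r\log(fm)/m$. No larger power holds for their classifier uniformly in $f$ and $D$, however many votes it takes. Another learner attains the power $1$ up to logarithms, and no learner does better.

Two questions remain open. We have not determined the exact rate of Voting Gibbs for smaller $f$, in particular for $f$ polynomial in $m$. We also do not know how efficiently the rate of Theorem 3 can be attained.

## A Proof of the lower bound for Voting Gibbs

This appendix proves Theorem 2. We describe the example, prove two lemmas about its likelihood, locate the posterior, and then bound the error.

### A.1 The construction

Let $\ell=\log m_0$, and define

$$M=c_1\log f,\qquad \kappa=\frac M{m_0},\qquad b=\max\{\kappa^{1/3},\ C_1(\ell/M)^{1/4}\},\qquad a=\sqrt{\kappa/b}.$$

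We choose constants in the following order: a large absolute constant $\Lambda$, a small $c_1$, a large $C_1\ge1$, and a small $b_0$. The generic constants $c,C$ in this appendix do not depend on $c_1$, $C_1$ or $b_0$. Last, we choose the constants in the statement of the theorem so that $b\le b_0$ and $m_0$ is large.

It follows that $\ell\le M$, $\kappa\le b^3$ and $\sqrt\kappa\le a\le b$. Also, $a^2$ is of the same order as the minimum in Theorem 2.

Define the even function

$$g(u)=a\,1\{|u|\le b\}+\Lambda\sqrt\kappa\;1\{4\le|u|\le5\}.$$

Then $\int g^2=2(1+\Lambda^2)\kappa$. For small $b_0$ we have $0\le g\le a\le1/4$.

Feature 1 is the relevant feature. For each *type* $\tau\in\{j/m_0:j\in\mathbb Z,\ |j|\le m_0\}$ there are $\lfloor\sqrt f\rfloor$ *decoys*, making $n_1\le3m_0\sqrt f$ decoys in all. The remaining features are *fillers*, divided into eight groups of at least $f/9$ each. The fillers serve to make large subsets improbable under the posterior. An input is drawn as follows.

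1. With probability $1/2$, draw $t$ uniformly from $[-6,6]$ and an independent uniform sign $s$. Feature 1 equals $t$, each decoy of type $\tau$ equals $t+s\,g(t-\tau)$, and the fillers are zero.
2. For each $j\le8$, with probability $1/16$ the input is *atom* $j$. The fillers in group $j$ equal 1, and all other features are zero.

Write $w$ for the true weight of feature 1. With probability at least $c$, we have $1\le w\le2$ and $|\beta|\le1/2$. Fix any such pair, and let $t^*=-\beta/w\in[-1/2,1/2]$.

### A.2 Two preliminary lemmas

Let $A(z)=\log(1+e^z)$ and $B(z,d)=\frac12[A(z+d)+A(z-d)]-A(z)\ge0$. The expected cost per example of a decoy of type $t^*+\Delta$, at the true weight and intercept, will turn out to be

$$\gamma(\Delta)=\frac1{24}\int B\big(w(\Delta+u),\,wg(u)\big)\,du.$$

**Lemma 6 (Location Lemma)** *If $\Lambda$ is large enough, then $\gamma(0)\le C\kappa$, and for $|\Delta|\le3/2$,*

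$$\kappa\Delta^2\le\gamma(\Delta)-\gamma(0)\le C\kappa\Delta^2.$$

**Proof.** The first claim follows from $B(z,d)\le d^2/8$. Since $A(z)-z/2$ is even, $B$ is even in $z$. Hence $\gamma$ is even and $\gamma'(0)=0$.

By Taylor's theorem, $\partial_z^2B(z,d)=\frac12d^2\phi'''(\tilde z)$ for some $\tilde z$ with $|\tilde z-z|\le|d|$. The function $\phi'''=\phi'(1-6\phi')$ has magnitude at most $1/8$, and it is at least some $c_0>0$ when $2\le|\tilde z|\le14$. For $4\le|u|\le5$, the point $\tilde z$ lies in this range. Therefore

$$C\kappa\ \ge\ \gamma''(\Delta)\ \ge\ \frac{w^4}{48}\Big(2c_0\Lambda^2-\frac14\Big)\kappa\ \ge\ 2\kappa$$

for large $\Lambda$. Integrating twice proves the lemma. □

Consider a parameter that selects exactly one decoy, of type $\tau$, and does not select feature 1. Let $w'$ be the decoy's weight, $\beta'$ the intercept, and $v_j$ the sum of the weights in filler group $j$. Its likelihood depends only on $\tau$ and

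$$\delta=(w'-w,\ \beta'-\beta,\ v_1,\dots,v_8)\in\mathbb R^{10}.$$

Let $\mathcal L_\tau(\delta)$ be its log-likelihood on $S$ minus that of the true parameter.

**Lemma 7 (Likelihood Lemma)** *Let $\Xi=C(\sqrt{M\ell}+M\kappa)$ for a large enough $C$. With probability at least $1-1/m_0$, the following hold for all $\tau$. If $|\delta|\le1/2$, then*

$$-Cm|\delta|^2-\Xi\ \le\ \mathcal L_\tau(\delta)+m\gamma(\tau-t^*)\ \le\ -cm|\delta|^2+\Xi.\tag{2}$$

*If $|\delta|\ge1/2$, the middle expression is at most $-cm$.*

Before the proof, we note that the definition of $b$ gives

$$\ell\le\Xi\le C(C_1^{-2}+b)\,Mb^2.\tag{3}$$

**Proof.** Suppose $|\delta|\le1/2$. For a given input, let $z$ be the true logit and $z''$ the logit of the candidate. Let $z'$ be $z''$ with the term $sw'g(t-\tau)$ removed.

An example contributes $y(z''-z)-A(z'')+A(z)$ to $\mathcal L_\tau$. This has magnitude at most $|z''-z|\le C$, and second moment at most $C(|\delta|^2+\kappa)$. Averaging over $y$ and $s$ shows that its mean is $-J(\delta)-\Gamma_\tau(\delta)$, where

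$$J(\delta)=\mathrm E[A(z')-A(z)-\phi(z)(z'-z)],\qquad \Gamma_\tau(\delta)=\frac1{24}\int B\big(w't+\beta',\,w'g(t-\tau)\big)\,dt.$$

The logits are bounded, and $\mathrm E(z'-z)^2$ is a fixed positive definite form in $\delta$. Hence $c|\delta|^2\le J(\delta)\le C|\delta|^2$. Also $\Gamma_\tau(0)=\gamma(\tau-t^*)$. Since $\partial_zB=O(d^2)$ and $\partial_dB=O(|d|)$, we have $|\nabla\Gamma_\tau|\le C\kappa$.

Apply Bernstein's inequality, with a union bound over the types and over a $1/m_0$-net of the ball. There are polynomially many such pairs, and both $\mathcal L_\tau$ and its mean are $Cm$-Lipschitz. So with probability at least $1-1/m_0$, for all $\tau$ and $|\delta|\le1/2$,

$$|\mathcal L_\tau(\delta)+mJ(\delta)+m\gamma(\tau-t^*)|\le C\Big(\sqrt{m(|\delta|^2+\kappa)\ell}+\ell+m\kappa|\delta|\Big).$$

By the arithmetic-geometric mean inequality, the right side is at most $\frac12mJ(\delta)+\Xi$. This proves (2).

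By (3), $\Xi\le CM\le Cb^3m_0$. For small $b_0$, the middle expression in (2) is therefore at most $-cm$ on the sphere $|\delta|=1/2$, and smaller there than at $\delta=0$. It is concave in $\delta$, so the same bound holds outside the sphere. □

### A.3 The posterior and its error

Let $\mathcal G$ be the set of parameters that select exactly one decoy, do not select feature 1, and satisfy $|\tau-t^*|\le b/2$ and $|\delta|\le a/100$.

**Lemma 8** *With probability at least $1/2$ over $S$, $\hat p(\mathcal G|S)\ge1-1/m_0$.*

**Proof.** Define the *weight* of a set of parameters to be the integral over it, under $\hat p$, of the likelihood ratio to the true parameter. Posterior probability is proportional to weight. We work on the event of Lemma 7.

First we bound the total weight from below. Consider the parameters that select a single decoy of the type nearest $t^*$, select nothing else, and have $|\delta|\le m_0^{-1/2}$. Their prior mass is at least $cf^{-3/2}/m_0$. By Lemmas 6 and 7, and since $\ell\le\Xi$, the total weight is at least

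$$W_0=f^{-3/2}\exp(-m\gamma(0)-C\Xi).$$

We have $m\gamma(0)+C\Xi\le CM$, so choosing $c_1$ small gives $W_0\ge f^{-1.6}$.

Next we bound some prior masses. The quantities $\beta'$ and $v_j$ are defined for every parameter. Let $\mathcal Q$ be the set on which $|\beta'+v_j|\le m_0^2$ for all $j$. By the beta integral, $\hat p$ can be generated by drawing $q$ uniformly from $[0,1]$ and then selecting each feature independently with probability $q$.

If $k_j$ features of group $j$ are selected, then $|\beta'+v_j|\le m_0^2$ has probability at most $Cm_0^2(k_j+1)^{-1/2}$, whatever $\beta'$ is. A Binomial$(n,q)$ variable $k$ satisfies $\mathrm E[1/(k+1)]\le\min\{1,1/(nq)\}$. The eight groups are independent given $q$. So by Jensen's inequality, given $q$ and the selected non-filler features, $\mathcal Q$ has probability at most $Cm_0^{16}(1+fq)^{-4}$.

For $k=1,2$ we have $\int_0^1q^k(1+fq)^{-4}dq\le f^{-k-1}$. Within $\mathcal Q$, the prior mass is therefore at most

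- $Cm_0^{16}f^{-2}$ for selecting feature 1;
- $Cm_0^{16}n_1^2f^{-3}\le Cm_0^{18}f^{-2}$ for selecting two or more decoys;
- $Cm_0^{16}n_1f^{-2}\le Cm_0^{17}f^{-3/2}$ for selecting exactly one decoy.

Four cases cover the complement of $\mathcal G$. We use the facts that $f\ge e^{\ell^2}$ and that $\log f\le b_0^3m_0/c_1$.

Case 1: the parameter is outside $\mathcal Q$. With probability at least $1-16e^{-cm}$, every atom occurs in $S$ with both labels. The likelihood of the parameter is then at most $e^{-m_0^2}$, while the true likelihood is at least $e^{-Cm}$. This case has weight at most $f^{-2}$.

Case 2: it is in $\mathcal Q$, and selects feature 1 or at least two decoys. A likelihood ratio has mean 1, so the expected weight of this case is its prior mass. By Markov's inequality, the weight is at most $f^{-1.8}$ with probability at least $1-Cm_0^{18}f^{-0.2}$.

Case 3: it selects neither feature 1 nor a decoy. Its likelihood equals that of a one-decoy parameter with $w'=0$, for which $|\delta|\ge1$. By Lemma 7, this case has weight at most $e^{-cm}\le f^{-2}$.

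Case 4: it is in $\mathcal Q\setminus\mathcal G$, and selects exactly one decoy but not feature 1. Either $|\tau-t^*|>b/2$ or $|\delta|>a/100$. Since $a^2\ge\kappa$, Lemmas 6 and 7 give

$$\mathcal L_\tau(\delta)\le-m\gamma(0)+\Xi-cMb^2$$

in both situations. This case therefore has weight at most $W_0\exp(C\Xi-cMb^2)$. By (3), this is at most $W_0e^{-2\Xi}\le W_0/m_0^2$ when $C_1$ is large and $b_0$ is small.

The posterior mass outside $\mathcal G$ is thus at most $3f^{-0.2}+m_0^{-2}\le1/m_0$. The failure probabilities total less than $1/2$ for large $m_0$. □

**Proof of Theorem 2.** Condition on the event of Lemma 8. Consider test inputs with $s=-1$ and $a/8\le t-t^*\le a/4$. They have probability $a/384$, and they satisfy $2\eta(x)-1\ge ca$.

For $\theta\in\mathcal G$, such an input has $|t-\tau|\le b$ and $|t|\le1$. Its logit under $\theta$ is therefore at most

$$wa/4+2|\delta|-(w-|\delta|)a\le-a/2.$$

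Hence, for every $\theta$,

$$\eta_\theta(x)\le\tfrac12-\tfrac a{10}+1\{\theta\notin\mathcal G\}.$$

Since $1/m_0\le a/20$, the posterior mean is below $1/2$, and $h_{VG(\infty)}$ predicts 0. The label-sampling version predicts 0 with probability at least $\Pr[\mathrm{Binomial}(N,\frac12)<N/2]\ge1/4$. The averaging version predicts 1 only if a fraction at least $a/10$ of its draws fall outside $\mathcal G$. By Markov's inequality, this has probability at most $1/2$. In every case, $\mathcal E(h_{VG(N)})\ge ca^2$.

For the term $c/N$ in the label-sampling version, we may now assume $N\le a^{-2}$. Consider inputs with $\frac1{2\sqrt N}\le t-t^*\le\frac1{\sqrt N}$. They have probability $1/(48\sqrt N)$, and they satisfy $2\eta(x)-1\ge c/\sqrt N$. On $\mathcal G$ their logit is at most $2/\sqrt N+3a\le5/\sqrt N$. Since $1/m_0\le a^2\le b_0/\sqrt N$, the posterior mean is at most $\phi(6/\sqrt N)$.

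The probability that a Binomial$(N,\phi(6/\sqrt N))$ variable is below $N/2$ is positive for each $N$. By the central limit theorem it has a positive limit, so it is bounded below. Hence $\mathcal E(h_{VG(N)})\ge c/N$.

Finally, Corollary 4 gives

$$\mathcal E(h_B)\le C\ell^2/m_0\le C\log f/m_0=Cba^2/c_1.$$

For small $b_0$, this is at most half of the lower bound $ca^2$. Subtracting it proves the theorem. □

## B Proof of the upper bound for an optimal learner

This appendix proves Theorem 3 and does not use the earlier results. All constants here are absolute.

### B.1 A stable regression method

The method compares candidates by bounded pairwise tests, as in ρ-estimation (Baraud et al., 2017). It takes a logit equilibrium of the resulting game (McKelvey and Palfrey, 1995), with a bonus for spread similar to that in Q-aggregation (Dai et al., 2012). Different scales are combined by intersecting intervals (Goldenshluger and Nemirovski, 1997).

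**Lemma 9 (Stability Lemma)** *Let $n\ge2$, and let $\pi$ be a positive distribution on a finite set $\mathcal H\subset[0,1]^n$. There are maps $\bar F,\hat F:\mathbb R^n\to[0,1]^n$, depending only on $\mathcal H$ and $\pi$, with the following properties. Let $Y^\circ$ have independent coordinates in $[-8,8]$ and mean $F$. Suppose $v^*\in\mathcal H$ satisfies $\|v^*-F\|_\infty\le1/n$, and put $K=1+\log(1/\pi(v^*))$. Then:*

*(a) $\mathrm E\|\bar F(Y^\circ)-F\|_2^2\le CK$.*

*(b) There is a vector $G\ge0$, determined by $Y^\circ$, $v^*$, $\mathcal H$ and $\pi$, such that $\mathrm E\|G\|_2^2\le CK\log n$ and, for every $Y\in\mathbb R^n$,*

$$\sum_i\big(|\hat F_i(Y)-F_i|-G_i\big)_+\le C\log n\;\|Y-Y^\circ\|_1.$$

**Proof.** Fix a scale $a\in(0,1]$. Let $\psi(d)$ be $d$ clipped to $[-a,a]$, and put

$$\rho(d)=d\,\psi(d),\qquad k(d)=a^2(1-e^{-d^2/a^2}).$$

Then $k\le\psi^2\le\rho$. The Gaussian kernel is positive definite, so there is a map $\Phi$ into a Hilbert space with $\langle\Phi(s),\Phi(t)\rangle=\frac{a^2}2e^{-(s-t)^2/a^2}$. Thus $k(s-t)=\|\Phi(s)-\Phi(t)\|^2$.

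Let $\lambda=1/256$. For $v,v'\in\mathcal H$, define

$$P_Y(v,v')=\lambda\sum_i\Big[\psi(v_i-v_i')\Big(Y_i-\frac{v_i+v_i'}2\Big)+\frac14k(v_i-v_i')\Big],$$

and extend $P_Y$ bilinearly to signed measures. The first term in the brackets is antisymmetric in $v,v'$. By Brouwer's theorem, there is a distribution $\mu_Y$ on $\mathcal H$ with

$$\mu_Y(v)\propto\pi(v)\exp P_Y(v,\mu_Y).\tag{4}$$

Write $\mu=\mu_Y$ and $\nu=\mu_{Y^\circ}$.

*Step 1: stability.* Let $\Delta_i=\mathrm E_\mu\Phi(v_i)-\mathrm E_\nu\Phi(v_i)$. By (4),

$$\mathrm{KL}(\mu\|\nu)+\mathrm{KL}(\nu\|\mu)=P_Y(\mu-\nu,\mu-\nu)+(P_Y-P_{Y^\circ})(\mu-\nu,\nu).$$

The antisymmetric part drops out of the first term on the right, leaving $-\frac\lambda2\sum_i\|\Delta_i\|^2$. The kernel $P_Y-P_{Y^\circ}$ is antisymmetric, so the second term equals $(P_Y-P_{Y^\circ})(\mu,\nu)$. This is at most $\lambda a\|Y-Y^\circ\|_1$. Since the left side is nonnegative,

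$$\sum_i\|\Delta_i\|^2\le2a\|Y-Y^\circ\|_1.\tag{5}$$

The same computation, applied to two solutions for the same $Y$, shows that the solution of (4) is unique. It is therefore continuous in $Y$.

*Step 2: accuracy.* Write $d_i=v_i^*-v_i$ and $\zeta=Y^\circ-F$. Take logarithms in (4), and subtract the $\nu$-average from the value at $v^*$. This gives

$$P_{Y^\circ}(v^*,\nu)-P_{Y^\circ}(\nu,\nu)+\mathrm{KL}(\nu\|\pi)=\log\frac{\nu(v^*)}{\pi(v^*)}\le K-1.$$

Since $\|F-v^*\|_1\le1$ and $|\psi|\le1$,

$$P_{Y^\circ}(v^*,v)\ge\lambda\sum_i\big[\psi(d_i)\zeta_i+\tfrac12\rho(d_i)+\tfrac14k(d_i)\big]-\lambda.$$

For independent $v,v'\sim\nu$, the mean of $k(v_i-v_i')$ is twice the variance of $\Phi(v_i)$, and so is at most $2\mathrm E_\nu k(d_i)$. Hence $P_{Y^\circ}(\nu,\nu)\le\frac\lambda2\sum_i\mathrm E_\nu k(d_i)$. Combining these bounds and using $k\le\rho$, we get

$$\lambda\,\mathrm E_\nu\sum_i\big[\psi(d_i)\zeta_i+\tfrac14\rho(d_i)\big]+\mathrm{KL}(\nu\|\pi)\le K.\tag{6}$$

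Let $X(v)=-\lambda\sum_i[\psi(d_i)\zeta_i+\frac18\rho(d_i)]$. Hoeffding's lemma gives $\mathrm Ee^{s\zeta_i}\le e^{32s^2}$. As $32\lambda^2=\lambda/8$ and $\psi^2\le\rho$, we have $\mathrm Ee^{X(v)}\le1$ for each $v$. By Jensen's inequality, $\mathrm E\log\mathrm E_\pi e^X\le0$.

Add the variational inequality $\mathrm E_\nu X-\mathrm{KL}(\nu\|\pi)\le\log\mathrm E_\pi e^X$ to (6), and take expectations. The result is

$$\mathrm E\sum_i\mathrm E_\nu\,\rho(d_i)\le8K/\lambda.\tag{7}$$

Let $\bar F(Y)$ be the mean of $\mu_Y$ at scale $a=1$. At that scale $\rho(d_i)=d_i^2$, so (7) proves (a).

*Step 3: medians.* Let $I_{a,i}$ be the closed interval of radius $a$ about the smallest median of $v_i$ under $\mu$. Suppose $v_i^*\notin I_{a,i}$. Then $\mathrm E_\mu k(d_i)\ge\frac12(1-e^{-1})a^2>0.3a^2$. On the other hand,

$$\mathrm E_\mu k(d_i)-\mathrm E_\nu k(d_i)=-2\langle\Delta_i,\Phi(v_i^*)\rangle\le\sqrt2\,a\|\Delta_i\|.$$

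So $i$ belongs to at least one of the sets

$$\mathcal A_a=\{i:\mathrm E_\nu k(d_i)\ge0.15a^2\},\qquad\mathcal B_a=\{i:\|\Delta_i\|\ge0.1a\}.$$

The set $\mathcal A_a$ does not depend on $Y$. By (7) and (5),

$$a^2\,\mathrm E|\mathcal A_a|\le CK,\qquad a\,|\mathcal B_a|\le200\|Y-Y^\circ\|_1.\tag{8}$$

*Step 4: combining scales.* Use the scales $a=1,\frac12,\dots,2^{-J}$, where $J=\lceil\frac12\log_2n\rceil$. Starting from $[0,1]$, intersect the intervals $I_{a,i}$ in this order for as long as the intersection stays nonempty. Let $\hat F_i(Y)$ be the midpoint of the last nonempty intersection.

The first interval always contains $v_i^*$. If all of them do, then $|\hat F_i-v_i^*|\le2/\sqrt n$. Otherwise, let $a$ be the largest scale whose interval misses $v_i^*$. Both $\hat F_i$ and $v_i^*$ then lie in $I_{2a,i}$, so $|\hat F_i-v_i^*|\le4a$. Define

$$G_i=3/\sqrt n+4\max\{a:i\in\mathcal A_a\},$$

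where an empty maximum is zero. By Step 3,

$$|\hat F_i-F_i|\le G_i+4\max\{a:i\in\mathcal B_a\}.$$

Summing (8) over the $J+1$ scales proves (b). □

### B.2 From regression to prediction

Let $n=\lfloor m/2\rfloor$. Given inputs $x_1,\dots,x_n$ and a feature set $R$, let $\mathcal H_R$ be the set of vectors

$$\big(\lfloor n\,\phi(w'^Tx_i+\beta')\rfloor/n\big)_{i\le n},\qquad w'\text{ supported in }R,\quad\beta'\in\mathbb R.$$

Such a vector is determined by the membership of $(w',\beta')$ in at most $n^2$ halfspaces of $\mathbb R^{|R|+1}$. Hence $|\mathcal H_R|\le(n^2+1)^{|R|+1}$.

Let $\mathcal H=\bigcup_R\mathcal H_R$. Let $\pi$ draw $R$ as in Section 2.2 and then draw a uniform member of $\mathcal H_R$. If $F_i=\phi(w^Tx_i+\beta')$ for the true $w$ and any $\beta'$, we take $v^*$ to be the rounding of $F$. Lemma 9 then applies with

$$K\le K_0:=Cr\log(fm).$$

To predict at a test input $x$, we place it at a uniformly random position $I\le n$ and set $b_I=0$. We fill the other positions with $n-1$ training examples and independent fair bits $b_i$. Our responses will use the label $y_i$ only when $b_i=1$, so the test label is not needed.

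In the *symmetric run*, all $n$ positions receive independent examples and fair bits. The actual run is the symmetric run conditioned on $b_I=0$, an event of probability $1/2$. So for nonnegative losses $L_i$,

$$\mathrm E_{\rm actual}[L_I]\le\frac2n\sum_i\mathrm E_{\rm symmetric}[L_i].\tag{9}$$

**Lemma 10 (Pilot Lemma)** *There is a randomized estimator $\hat\eta(x)\in[0,1]$, using $n-1$ examples, such that $\mathrm E(\hat\eta(x)-\eta(x))^2\le CK_0/n$ for every $D$, every $\beta$, and every $w$ with at most $r$ nonzero entries.*

**Proof.** Use the responses $2b_iy_i$, and output the $I$th coordinate of $\bar F$. In the symmetric run, given the inputs, these responses are independent with means $\eta(x_i)$. Now apply Lemma 9(a) and (9). □

### B.3 The learner and its error

The learner draws $u$ uniformly from $[0,1]$ and defines

$$T(q)=\frac{e^uq}{1-q+e^uq},\qquad\text{so that}\qquad T(\phi(z))=\phi(z+u).$$

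On $[0,1]$ we have $e^{-1}\le T'\le e$ and $|T''|\le10$.

It arranges the test input and $n-1$ examples from the second half of $S$ as in Section B.2. For each position, it computes the pilot estimate $\hat\eta_i=\hat\eta(x_i)$ from the first half of $S$. It then forms the one-step correction (cf. Kennedy, 2023)

$$V_i=T(\hat\eta_i)+T'(\hat\eta_i)(y_i-\hat\eta_i).$$

Since $|V_i|\le1+e<4$, it can draw independent responses $Y_i\in\{-8,8\}$ with means $2b_iV_i$. It predicts 1 exactly when $\hat F_I(Y)\ge\phi(u)$.

**Proof of Theorem 3.** By (9), it suffices to analyze the symmetric run. Let $\tilde\beta=\beta+u$, $\eta_i=\eta(x_i)$ and

$$F_i=T(\eta_i)=\phi(w^Tx_i+\tilde\beta).$$

Condition on $\beta$, $u$, the inputs and the pilot estimates. The $Y_i$ are then independent. By Taylor's theorem, the mean of $Y_i$ differs from $F_i$ by at most $5(\hat\eta_i-\eta_i)^2$.

Couple each $Y_i$ monotonically, and independently across $i$, with a variable $Y_i^\circ\in\{-8,8\}$ of mean exactly $F_i$. The conditional mean of $|Y_i-Y_i^\circ|$ is then the absolute difference of the two means. By Lemma 10,

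$$\mathrm E\|Y-Y^\circ\|_1\le CK_0.\tag{10}$$

Let $G$ be given by Lemma 9(b), and put $H_i=(|\hat F_i(Y)-F_i|-G_i)_+$. Given $\beta$ and $u$, the joint law of the inputs and $Y^\circ$ depends only on $\tilde\beta$. The same is therefore true of the joint law of $F$ and $G$. Moreover, $\mathrm E[\|G\|_2^2\mid\tilde\beta]\le CK_0\log n$ for every $\tilde\beta$.

Let $L_i$ equal $|2\eta_i-1|$ if the decision $1\{\hat F_i(Y)\ge\phi(u)\}$ differs from $h^*(x_i)$, and zero otherwise. Put $Z_i=|F_i-\phi(u)|$. Since $T(1/2)=\phi(u)$, we have $|2\eta_i-1|\le2eZ_i$. A wrong decision requires $Z_i\le G_i+H_i$, and hence $Z_i\le2G_i$ or $Z_i\le2H_i$. Therefore

$$L_i\le2e\big(Z_i\,1\{Z_i\le2G_i\}+2H_i\big).\tag{11}$$

For the second term, Lemma 9(b) and (10) give $\mathrm E\sum_iH_i\le CK_0\log n$.

For the first term, let $\varphi$ be the density of $\beta$. The pair $(\tilde\beta,u)$ has density $\varphi(\tilde\beta-u)$ on $\mathbb R\times[0,1]$. This is at most $\bar\varphi(\tilde\beta)=\sup_{0\le u\le1}\varphi(\tilde\beta-u)$, and

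$$\int\bar\varphi=1+\frac1{\sigma_2\sqrt{2\pi}}.$$

For fixed $F_i$ and $G_i$, the substitution $s=\phi(u)$ gives

$$\int_0^1Z_i\,1\{Z_i\le2G_i\}\,du\le\frac{4G_i^2}{\phi'(1)}.$$

Given $\tilde\beta$, the law of $(F_i,G_i)$ does not depend on $u$, so we may integrate over $u$ first:

$$\sum_i\mathrm E\big[Z_i1\{Z_i\le2G_i\}\big]\le C\int\bar\varphi(\tilde\beta)\,\mathrm E\big[\|G\|_2^2\mid\tilde\beta\big]\,d\tilde\beta\le C\Big(1+\frac1{\sigma_2}\Big)K_0\log n.$$

Substituting both bounds into (11) and applying (9) gives $\mathcal E(h)\le C(1+1/\sigma_2)K_0\log n/n$, as claimed. □
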